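# Robust Fixed-Time Economic Dispatch: A Proof by a Single Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baranwal, Garg, Panagou and Hero proposed a distributed economic dispatch algorithm whose incremental costs agree within a fixed time, despite bounded disturbances and a changing communication graph. This note gives a short, self-contained proof of their theorem under their gain condition. The generators are split into the two groups whose mean incremental costs differ most, and the update law is summed over one group. The same calculation covers time-varying graphs and identifies exactly which disturbances allow consensus to persist.

## I. Introduction

Economic dispatch (ED) divides a given demand among generators at least total cost. Without generation limits, an allocation that meets the demand is optimal exactly when all incremental costs are equal. ED can therefore be solved by a consensus protocol, asymptotically [2] or in finite time [3]. Baranwal et al. [1, Theorem 2] obtained *fixed-time* convergence in the sense of [4], in which one bound on the settling time serves all initial conditions.

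The proof in [1] uses two quadratic Lyapunov functions. It symmetrizes a double sum, applies power-sum inequalities to each nonlinearity, compares the resulting Laplacian forms with the Lyapunov function, and invokes the criterion of [4]. The closest earlier result, by Aldana-López et al. [5, Theorem 6], concerns identical integrators and follows a similar route. The range $\max_i\lambda_i-\min_i\lambda_i$ is a more elementary Lyapunov function, and it gives sharp finite-time results for signum protocols [6]. It does not directly give a fixed time here, because an extreme node may be close to all its neighbors even when the range is large.

We use instead the largest difference between the mean incremental costs of two complementary groups. Radchenko and Mukherjee [7] use this quantity, with equal weights, as a splitting criterion in convex clustering. At a maximizing split, *every* pair of nodes on opposite sides differs by at least a fixed fraction of the maximum. Any crossing edge therefore supplies the required decrease. The contributions are as follows.

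**A one-cut proof:** The convergence estimate is a single sum of the update law. It needs no power-sum inequality, norm comparison or fixed-time stability theorem. The Laplacian serves only to translate the gain hypothesis of [1].

**Time-varying topology:** Neither the Lyapunov function nor the settling-time bound depends on the graph.

**Exact disturbance condition:** The proof uses one inequality per cut, and these inequalities are also necessary. Related cut conditions appear in [6], [8], [9].

## II. Preliminaries

### A. Notation

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$, be the nodes of an undirected graph with adjacency matrix $A=[a_{ij}]$, $a_{ij}\in\{0,1\}$. The second smallest eigenvalue of its Laplacian is $\Lambda_2(L_A)$. For $S\subseteq\mathcal V$, write $x(S)=\sum_{i\in S}x_i$, and let $\partial S$ be the set of edges $(i,j)$ with $i\in S$ and $j\notin S$. A *cut* is a nonempty proper subset of $\mathcal V$.

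For exponents $0<\mu_1<1<\mu_2$, put
$$\psi_\mu(x)=\big(|x|^{\mu_1}+|x|^{\mu_2}\big)\operatorname{sgn}x,\qquad \tau_\mu=\int_0^\infty\frac{ds}{\psi_\mu(s)}.$$
Splitting the integral at any $r>0$ gives
$$\tau_\mu\le\frac{r^{1-\mu_1}}{1-\mu_1}+\frac{r^{1-\mu_2}}{\mu_2-1}.\tag{1}$$

### B. Fixed-time stability (FxTS)

Only separation of variables is needed. Its use for settling times is standard; see, e.g., [10].

**Lemma 1.** *Let $c>0$, and let $u\ge0$ be locally absolutely continuous on $[t_0,\infty)$. If $\dot u\le-c\,\psi_\mu(u)$ almost everywhere on $\{u>0\}$, then $u(t)=0$ for all $t\ge t_0+\tau_\mu/c$.*

*Proof.* At an interior zero of $u$, the derivative vanishes if it exists. Hence $u$ is nonincreasing. If $u(t)>0$, dividing by $\psi_\mu(u)$ and integrating gives $c(t-t_0)\le\int_{u(t)}^{u(t_0)}ds/\psi_\mu(s)<\tau_\mu$. ∎

### C. Overview of cuts

The Rayleigh quotient of the vector $\mathbf 1_S-\frac{|S|}{N}\mathbf 1$, which is orthogonal to $\mathbf 1$, gives the standard bound
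$$\Lambda_2(L_A)\,|S|\,|S^c|/N\le|\partial S|.\tag{2}$$

Fix weights $w_i>0$ with $w(\mathcal V)=1$. For $y\in\mathbb R^N$ with $y(\mathcal V)=0$, define
$$q(S)=w(S)\big(1-w(S)\big),\qquad V(y)=\max_{\text{cuts }S}\frac{y(S)}{q(S)}.\tag{3}$$
The cuts $\{i\}$ and $\{i\}^c$ show that $|y_i|\le q(\{i\})V(y)$. Thus $V(y)\ge0$, with equality only for $y=0$.

The next lemma is proved by moving one point across the cut, a device familiar from $k$-means clustering [11].

**Lemma 2.** *If $S$ attains the maximum $V=V(y)$, then*
$$\frac{y_i}{w_i}-\frac{y_j}{w_j}\ge(w_i+w_j)V\qquad\text{for all } i\in S,\ j\notin S.$$

*Proof.* We have $y(R)\le q(R)V$ for all $R\subseteq\mathcal V$, including $\emptyset$ and $\mathcal V$, with equality at $R=S$. Take $R=S\setminus\{i\}$ and $R=S\cup\{j\}$, and subtract the equality. This gives
$$\frac{y_i}{w_i}\ge\big(1-2w(S)+w_i\big)V,\qquad \frac{y_j}{w_j}\le\big(1-2w(S)-w_j\big)V.$$
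The claim is the difference of these two inequalities. ∎

### D. Problem formulation and optimal solution

The ED problem without generation constraints is
$$\min_{P\in\mathbb R^N}\ \sum_{i=1}^N\big(\alpha_iP_i^2+\beta_iP_i+\gamma_i\big)\quad\text{subject to}\quad P(\mathcal V)=P_{\rm tot},\tag{4}$$
where $\alpha_i>0$. By strict convexity, its solution $P^*$ is the unique feasible point at which all $2\alpha_iP_i^*+\beta_i$ have a common value $\lambda^*$. From now on, set
$$\Gamma=\Big(\sum_{i=1}^N\frac1{2\alpha_i}\Big)^{-1},\qquad w_i=\frac{\Gamma}{2\alpha_i},\qquad \kappa=\frac{\alpha_{\max}}{\alpha_{\min}}.$$
Then $w(\mathcal V)=1$ and $w_i\le\kappa/N$. If the demand changes by $\rho$, the optimal dispatch becomes $P_i^*+w_i\rho$, with incremental cost $\lambda^*+\Gamma\rho$.

## III. Distributed FxTS Algorithm

### A. Fixed topology

The model is that of [1].

**Assumption 1.** The communication graph is undirected and connected at all times.

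**Assumption 2.** The disturbances $\omega_i$ are measurable and uniformly bounded. For statements about expectations, they are jointly measurable zero-mean processes, with bounds that hold on every sample path.

Let $p>0$, $0<\mu_1<1<\mu_2$ and $0<\nu_1<1<\nu_2$. The update laws of [1] are
$$\dot P_i=\omega_i-p\sum_{j=1}^Na_{ij}\big[\operatorname{sgn}(\lambda_i-\lambda_j)+\psi_\mu(\lambda_i-\lambda_j)\big],\tag{5}$$
$$\frac{\dot\lambda_i}{2\alpha_i}=\dot P_i+\psi_\nu(e_i),\qquad e_i=P_i-\frac{\lambda_i-\beta_i}{2\alpha_i}.\tag{6}$$
The initial values are arbitrary, subject to $\sum_iP_i(0)=P_{\rm tot}$.

A *solution* is a locally absolutely continuous pair $(P,\lambda)$ satisfying (5)–(6) almost everywhere. On an edge with $\lambda_i=\lambda_j$, the sign may take any value in $[-1,1]$, with opposite values at the two ends. This definition includes all Filippov solutions. Existence is addressed in Remark 3.

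**Remark 1.** When (5) is summed over a set $S$, the edges inside $S$ cancel:
$$\dot P(S)=\omega(S)-p\sum_{(i,j)\in\partial S}\big[\operatorname{sgn}(\lambda_i-\lambda_j)+\psi_\mu(\lambda_i-\lambda_j)\big].\tag{7}$$
Taking $S=\mathcal V$ shows that the total output is $P_{\rm tot}+\rho(t)$, where $\rho(t)=\int_0^t\sum_i\omega_i(s)\,ds$.

**Theorem 1.** *Every solution satisfies $\lambda_i=2\alpha_iP_i+\beta_i$ for all $i$ and all $t\ge T_1$, where*
$$T_1=\tau_\nu\le\frac{2^{(1-\nu_1)/2}}{1-\nu_1}+\frac{2^{(1-\nu_2)/2}}{\nu_2-1}.$$

*Proof.* Equation (6) says that $\dot e_i=-\psi_\nu(e_i)$. Apply Lemma 1 to $|e_i|$, and use (1) with $r=\sqrt2$. ∎

This $T_1$ satisfies the bound [1, (12)], whose second term has an additional factor $N^{(\nu_2-1)/2}$. We now prove the main theorem.

**Theorem 2 (Fixed-time consensus).** *Suppose that*
$$p\ge2\Delta\sqrt{\frac{N\kappa}{\Lambda_2(L_A)}},\qquad \Delta=\sup_{t\ge0}\max_i\Big|\omega_i(t)-\frac{w_i}{N}\sum_{j=1}^N\omega_j(t)\Big|,\tag{8}$$
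*and let $T_2=\alpha_{\max}\tau_\mu/(4p\Gamma^2)$. Then every solution satisfies*
$$\lambda_i(t)=\lambda^*+\Gamma\rho(t),\qquad P_i(t)=P_i^*+w_i\rho(t)\tag{9}$$
*for all $i$ and all $t\ge T_1+T_2$. Thus the incremental costs agree, and the dispatch is optimal for its total output. At these times, $P(t)=P^*$ whenever load balance holds, and $\mathbb E[P(t)]=P^*$ for zero-mean disturbances.*

*Proof.* We first check that (8) implies, for every cut $S$,
$$\big|\omega(S)-w(S)\,\omega(\mathcal V)\big|\le p\,|\partial S|.\tag{10}$$
Let $k=|S|$ and $l=|S^c|$. The left side equals $|w(S^c)\omega(S)-w(S)\omega(S^c)|$, which is unchanged when a multiple of $w$ is subtracted from $\omega$. It is therefore at most $\Delta\big(k\,w(S^c)+l\,w(S)\big)$. Also $w(S)^2\le w(S)\le\kappa k/l$, and likewise $w(S^c)^2\le\kappa l/k$. By (8) and (2),
$$\Delta\big(k\,w(S^c)+l\,w(S)\big)\le2\Delta\sqrt{\kappa kl}\le p\sqrt{|\partial S|}\le p\,|\partial S|.$$

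Now let $y_i=P_i-P_i^*-w_i\rho$ be the dispatch error. Remark 1 gives $y(\mathcal V)=0$, and Theorem 1 gives
$$\lambda_i=\lambda^*+\Gamma\rho+\Gamma y_i/w_i\qquad(t\ge T_1).\tag{11}$$
Being a maximum of finitely many linear functions of $y$, the function $V=V(y(t))$ is locally absolutely continuous. Consider a time $t>T_1$ at which $V>0$, the derivative $\dot V$ exists and (5) holds. Fix a cut $S$ that attains the maximum in (3) at this time. By Lemma 2 and (11), every edge $(i,j)\in\partial S$ satisfies
$$\lambda_i-\lambda_j\ge\theta V>0,\qquad \theta=\Gamma^2/\alpha_{\max}.\tag{12}$$
The nonnegative function $q(S)V-y(S)$ vanishes at $t$, so its derivative there is zero. Hence (7), (10) and (12) give
$$q(S)\dot V=\dot P(S)-w(S)\,\omega(\mathcal V)\le p|\partial S|-p|\partial S|\big(1+\psi_\mu(\theta V)\big).$$
Since $|\partial S|\ge1$ and $q(S)\le1/4$, we obtain
$$\dot V\le-4p\,\psi_\mu(\theta V).$$
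Lemma 1, with $u=\theta V$ and $c=4p\theta$, shows that $y=0$ for $t\ge T_1+T_2$. Together with (11), this is (9). Finally, load balance means $\rho(t)=0$, and zero-mean disturbances give $\mathbb E[\rho(t)]=0$. ∎

**Remark 2.** The optimality assertion of [1, Theorem 2] rests on load balance, which [1, Remark 1] establishes in expectation. Formula (9) proves the assertion in that sense and gives the exact error on each sample path. The term $w_i\rho(t)$ cannot be removed; see Section IV-A.

**Remark 3.** The right-hand side of (5)–(6) is measurable and locally bounded, so Filippov solutions exist and can be continued while they remain bounded [12, §7]. Under (10), they cannot escape in finite time. Indeed, each $|e_i|$ is nonincreasing, and before $T_1$ the right side of (11) only acquires the term $-2\alpha_ie_i$. The calculation above then gives $\dot V\le0$ whenever $\theta V>4\alpha_{\max}\max_i|e_i(0)|$.

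### B. Time-varying topology

Let $A(t)$ now be any measurable function of time that satisfies Assumption 1. The following result contains [1, Corollary 1].

**Corollary 1 (Time-varying topology).** *The conclusions of Theorem 2 hold, with the same $T_1$ and $T_2$, whenever (10) holds for all cuts at almost every time. In particular, they hold under (8) with $\Lambda_2(L_A)$ replaced by $\min_t\Lambda_2(L_{A(t)})$. Conversely, if the incremental costs agree throughout an interval in $[T_1,\infty)$, then (10) holds for all cuts almost everywhere on that interval.*

*Proof.* The function $V$ does not involve the graph, and the proof of Theorem 2 uses only the graph present at the time considered. For the converse, agreement forces $y=0$, by (11) and $y(\mathcal V)=0$. Hence $\dot P(S)=w(S)\,\omega(\mathcal V)$. Each bracket in (7) now lies in $[-1,1]$, which gives (10). ∎

## IV. Case Studies

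### A. Zero-mean disturbances and load balance

Let $\omega_i(t)=\xi\cos t$ for all $i$, where $\xi=\pm1$ with equal probability. This disturbance is bounded and has mean zero both in time and in expectation. Nevertheless, $\rho(t)=N\xi\sin t$ for every gain $p$. So $P(t)$ is infeasible for (4) whenever $\sin t\ne0$, and convergence to $P^*$ on each sample path does not follow from the assumptions of [1].

### B. Comparison of gains and settling times

Take $\alpha_i=1/2$, so that $w_i=\Gamma=1/N$. The first estimate in the proof of Theorem 2 shows that (10) holds as soon as
$$p\ge2\Delta\max_{\text{cuts }S}\frac{|S|\,|S^c|}{N\,|\partial S|}.$$
This is a sparsest-cut threshold of the kind found in [9]. On a path, $p\ge\Delta N/2$ suffices, whereas (8) requires about $2\Delta N^{3/2}/\pi$. On a complete graph, $p\ge2\Delta/N$ suffices, whereas (8) requires $2\Delta$.

For these costs, $T_2=N^2\tau_\mu/(8p)$ on every connected graph. The statement of [1, Theorem 2] asserts only that $T_2$ is finite and independent of the initial state. Its proof contains an estimate of order
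$$p^{-1}\big(\Lambda_2^{-(1+\mu_1)/2}+N^{\mu_2-1}\Lambda_2^{-(1+\mu_2)/2}\big).$$
Neither estimate dominates the other. On long paths, that of [1] has order $N^{2\mu_2}/p$ and ours is smaller. On large complete graphs, with the exponents $0.8$ and $1.2$ used in [1], theirs is smaller.

## V. Conclusion

The fixed-time dispatch theorem of [1] follows from the power balance across one maximizing cut. On that cut, the sign terms offset the disturbance, and the remaining terms give a scalar inequality that integrates directly. The argument applies unchanged to time-varying connected graphs, and the cut condition it uses is also necessary for sustained consensus.

## References

[1] M. Baranwal, K. Garg, D. Panagou and A. O. Hero, "Robust distributed fixed-time economic dispatch under time-varying topology," arXiv:1910.14214.

[2] Z. Zhang and M.-Y. Chow, "Convergence analysis of the incremental cost consensus algorithm under different communication network topologies in a smart grid," *IEEE Trans. Power Syst.*, vol. 27, no. 4, pp. 1761–1768, 2012.

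[3] G. Chen, J. Ren and E. N. Feng, "Distributed finite-time economic dispatch of a network of energy resources," *IEEE Trans. Smart Grid*, vol. 8, no. 2, pp. 822–832, 2017.

[4] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, pp. 2106–2110, 2012.

[5] R. Aldana-López, D. Gómez-Gutiérrez, M. Defoort, J. D. Sánchez-Torres and A. J. Muñoz-Vázquez, "A class of robust consensus algorithms with predefined-time convergence under switching topologies," *Int. J. Robust Nonlinear Control*, 2019; arXiv:1812.07545.

[6] M. Li, H. Wang and D. Li, "From control to opinion dynamics: Signum consensus protocol on arbitrary weighted directed graphs," arXiv:2509.06080.

[7] P. Radchenko and G. Mukherjee, "Convex clustering via $\ell_1$ fusion penalization," arXiv:1412.0753.

[8] W. Ben-Ameur, P. Bianchi and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264.

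[9] M. Coraggio, P. DeLellis and M. di Bernardo, "Convergence and synchronization in networks of piecewise-smooth systems via distributed discontinuous coupling," arXiv:1905.05863.

[10] W. Lu, X. Liu and T. Chen, "A note on finite-time and fixed-time stability," arXiv:1507.07160.

[11] J. A. Hartigan, *Clustering Algorithms*. Wiley, 1975.

[12] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
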